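# A Short Proof of Non-Redundant Learning for Reasonable ICLF Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus ICLF of Briefs and Weidenbach combines quantifier instantiation and CDCL(T) with non-ground conflict analysis. Its central guarantee is that, under a reasonable strategy, every learned ground clause is non-redundant with respect to the current ground instances and the trail induced ordering. We give a shorter, self-contained proof. In place of an inductive invariant on all trail prefixes, we use one observation: once an instance is false, the first change to the literals on the trail makes it cease to be false. The argument treats the three backtracking rules together and needs only two of the three requirements on reasonable strategies. We also recover non-redundancy with respect to the non-ground clauses under first-order aware strategies, soundness, and, under the original restrictions, termination and completeness.

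## 1 Introduction

Solvers for Satisfiability Modulo Theories (SMT) usually handle quantified clauses by passing ground instances to CDCL(T) [10], so the clauses they learn are ground. Briefs and Weidenbach [4] remove this limitation with the calculus ICLF (Instantiation-based Clause Learning Framework). It maintains a clause set $N$, a set $G$ of ground instances, and a partial model $\Gamma$, the *trail*. Conflicts are found on the ground level and then analyzed on the underlying non-ground clauses.

The main theorem about ICLF concerns redundancy in the sense of superposition [2]: under a *reasonable* strategy, a learned ground clause never follows from instances in $G$ that are at most as large in the trail induced ordering [4, Theorem 11]. Such guarantees were known for NRCL [1] and for SCL [9, 6, 7], and the one for SCL has been verified in Isabelle/HOL [5]. ICLF adds new difficulties. Instances may be false when they are created, conflicts may come from the theory, and chronological backtracking keeps a part of the trail that need not be a prefix.

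The proof in [4], the only one for ICLF that we know of, has four stages:

1. An induction establishes ten general invariants [4, Lemma 5].
2. A second induction shows that no instance is false in a proper prefix of the trail or in a trail that ends with a decision [4, Lemma 7]. It goes through the backtracking rules one by one, and for chronological backtracking it distinguishes two kinds of conflict.
3. The same distinction is made again to find a prefix that falsifies the learned clause but no instance [4, Lemma 10].
4. An ordering argument on this prefix gives the theorem.

We replace the second and third stages by a direct argument about a single clause [Lemma 6]. For example, suppose that $C=\neg P(a)\lor\neg Q(a)$ is in $G$ and becomes false when $Q(a)$ is propagated. The strategy now forbids further decisions, propagations and theory conflicts. It also demands that the next learned clause avoid $\neg Q(a)$. Backtracking therefore removes $Q(a)$, as does restarting, and then $C$ is no longer false. So a clause learned while $C$ is false lacks the largest defined literal, $\neg Q(a)$, and is smaller than $C$. Since this holds for every false instance, the trail itself witnesses non-redundancy [Theorem 7].

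The other ingredients are not new. The ordering argument is the standard one [1, 7, 4]. From the first stage we need only that the trail is well formed and the conflict clause is false, which we prove in Lemma 5. That lemma also isolates a fact about chronological backtracking that appears in the proof of [4, Lemma 7]. Going back to an earlier state in which a rule had priority is an idea from Weidenbach's proof that CDCL does not relearn clauses [11, 3], where the rule is Propagate.

Section 2 fixes notation. Section 3 recalls the calculus and proves the main theorem [Theorem 7] and its variant for $N$ under first-order aware strategies [Theorem 9]. Section 4, on which these proofs do not depend, shows that the prefix invariant is not needed for the termination and completeness results of [4] either. We do not revisit the simulation results of [4] or its analysis of stuck states for first-order aware strategies.

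## 2 Preliminaries

We work in many-sorted first-order logic without built-in equality and follow the notation of [4]. A *clause* is a finite set of literals, $\bot$ is the empty clause, and $\operatorname{comp}(L)$ is the complement of $L$. A *closure* $C\cdot\sigma$ consists of a clause and a substitution that grounds it. We write $\operatorname{gnd}(C)$ and $\operatorname{gnd}(N)$ for the sets of ground instances, and $\operatorname{clauses}(G)=\{C\sigma\mid C\cdot\sigma\in G\}$. Most general unifiers are idempotent. A *theory* $\mathcal T$ is a non-empty set of algebras. Entailment over all algebras is written $\models$, and entailment over $\mathcal T$ is written $\models_{\mathcal T}$.

A *trail* $\Gamma$ is a finite sequence of annotated ground literals, read as their conjunction. Each is a *decision* $L^j$, a *propagation* $L^{C\cdot\sigma}$, or a *theory propagation* $L^{\mathcal T}$. The *predecessors* of $L^{C\cdot\sigma}$ are the complements of the literals in $C\sigma\setminus\{L\}$. Decisions and theory propagations have none. A trail literal *depends on* itself and on everything that its predecessors depend on.

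A ground literal $L$ is *true* in $\Gamma$ if it occurs in $\Gamma$, *false* if $\operatorname{comp}(L)$ does, and *undefined* otherwise. A ground clause is true if one of its literals is true, and false if all of them are false. It *propagates* $L$ in $\Gamma$ if it contains $L$, the literal $L$ is undefined, and its other literals are false. The clause $\neg\Gamma$ consists of the complements of the literals in $\Gamma$. A trail without complementary literals is satisfied by a Herbrand algebra.

**Definition 1 (Clause Redundancy).** Let $\prec$ be a well-founded strict total ordering on ground literals, extended to clauses by the multiset extension. For a set $M$ of ground clauses, let $M^{\preceq E}=\{C\in M\mid C\preceq E\}$. A ground clause $E$ is *redundant* with respect to $M$ and $\prec$ if $M^{\preceq E}\models E$. A clause $D$ is redundant with respect to $N$ and $\prec$ if every clause in $\operatorname{gnd}(D)$ is redundant with respect to $\operatorname{gnd}(N)$ and $\prec$.

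For redundancy we use only one property of the multiset extension: if $C$ contains a literal larger than all literals of $E$, then $C\succ E$.

## 3 The Calculus

The rules and strategies below are those of [4]. A state is a tuple $(\Theta;\Gamma;N;G;k;D\cdot\tau)$ of a set of ground atoms, a trail, a clause set, a set of closures, a number, and the *conflict closure*. The decisions on the trail are numbered $1,\dots,k$, and we leave the updates of $k$ implicit. The conflict closure may be $\top$. Otherwise we say that a conflict is *open*. A *run* starts in $(\emptyset;\varepsilon;N';\emptyset;0;\top)$, where $\bot\notin N'$.

The instantiation rules require that no conflict is open.

- **Instantiate** adds $C\cdot\sigma$ to $G$ and the atoms of $C\sigma$ to $\Theta$, where $C\in N$ and $C\sigma\notin\operatorname{clauses}(G)$. If $C\sigma$ is false in $\Gamma$, it requires that $\Gamma=\Gamma_1K$, that $K$ is not a decision, and that $C\sigma$ is not false in $\Gamma_1$.
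- **ClauseDel** removes from $N$ a clause that has no closure in $G$, provided this does not change whether $N$ is $\mathcal T$-satisfiable.
- **InstanceDel** removes from $G$ a closure that annotates no trail literal.
- **AtomDel** removes from $\Theta$ an atom that occurs neither in $\Gamma$ nor in $\operatorname{clauses}(G)$.

So do the ground rules.

- **Decide** appends $L^{k+1}$, where $L$ is undefined and its atom is in $\Theta$.
- **Propagate** appends $L^{C\cdot\sigma}$, where $C\cdot\sigma\in G$ and $C\sigma$ propagates $L$ in $\Gamma$.
- **Conflict** opens a conflict $D\cdot\tau\in G$ with $D\tau$ false in $\Gamma$.
- **Restart** replaces $\Gamma$ by a prefix.

Among the theory rules, Explain is available in every state, and the others require that no conflict is open.

- **$\mathcal T$-Propagate** appends $L^{\mathcal T}$, where $L$ is undefined, its atom is in $\Theta$, and $\Gamma\models_{\mathcal T}L$.
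- **$\mathcal T$-Learn** adds a new $\mathcal T$-valid clause to $N$.
- **$\mathcal T$-Atom** adds a new ground atom to $\Theta$.
- **$\mathcal T$-Conflict** opens a conflict $D\cdot\tau$ with $\models_{\mathcal T}D$ and $D\tau$ false in $\Gamma$.
- **Explain** turns $\Gamma_1L^{\mathcal T}\Gamma_2$ into $\Gamma_1L^{C\cdot\sigma}\Gamma_2$, where $\models_{\mathcal T}C$, $L\in C\sigma$, and $C\sigma\setminus\{L\}$ is false in $\Gamma_1$.

Two conflict analysis rules rewrite an open conflict.

- **Resolve** applies to $(D'\lor L')\cdot\tau$ with $L'\notin D'$ and a trail literal $L^{C\cdot\sigma}$ with $L'\tau=\operatorname{comp}(L)$, the two closures being variable disjoint. Let $L_1,\dots,L_n$ be the literals of $C$ that $\sigma$ maps to $L$, let $C'$ be the rest of $C$, and let $\mu=\operatorname{mgu}(\operatorname{comp}(L'),L_1,\dots,L_n)$. The result is $(C'\lor D')\mu\cdot\sigma\tau$.
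- **Factorize** turns $(D'\lor L\lor L')\cdot\tau$ into $(D'\lor L)\eta\cdot\tau$, where $L\neq L'$, $L\tau=L'\tau$, and $\eta=\operatorname{mgu}(L,L')$.

Since $\mu\sigma\tau=\sigma\tau$ and $\eta\tau=\tau$, Resolve yields the ground clause $C'\sigma\lor D'\tau$, and Factorize leaves the ground clause unchanged.

The three backtracking rules close a conflict $D\cdot\tau$ and *learn* the ground clause $E=D\tau$. Each adds $D$ to $N$ and $D\cdot\tau$ to $G$, resets the conflict closure to $\top$, and keeps a subsequence $\Delta$ of the trail.

- **BacktrackClassic** requires that $\Gamma=\Delta H\Gamma_2$ for a decision $H$ and that $E$ propagates some $L$ in $\Delta$. The new trail is $\Delta L^{D\cdot\tau}$.
- **BacktrackFOL** requires that $\Gamma=\Delta\Gamma_2$, that $\Gamma_2$ contains a decision, and that no clause in $\operatorname{gnd}(D)$ is false in $\Delta$. The new trail is $\Delta$.
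- **BacktrackCB** requires that $\Gamma=\Gamma_1H\Gamma_2$ for a decision $H$ and that $E$ is false in $\Gamma$. Among the complements of the literals of $E$, exactly one must depend on $H$, and none may depend on a decision or theory propagation in $\Gamma_2$. Let $X$ be the set of those complements that do not depend on $H$. Let $\Gamma_3$ be the subsequence of $\Gamma_2$ formed by the literals on which some member of $X$ depends, and let $\Delta=\Gamma_1\Gamma_3$. The clause $E$ must propagate some $L$ in $\Delta$. The new trail is $\Delta L^{D\cdot\tau}$.

**Definition 2 (Strategies).** A run is *reasonable* if the following hold.

- **(R1)** Decide, Propagate, $\mathcal T$-Propagate and $\mathcal T$-Conflict are not applied when Conflict is applicable.
- **(R2)** Decide never makes Conflict applicable.
- **(R3)** A clause learned from a conflict opened by Conflict does not contain the complement of the rightmost trail literal.

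A reasonable run is *first-order aware* if the following hold as well.

- **(F1)** $\mathcal T$-Conflict is not applied when Instantiate is applicable with a false instance.
- **(F2)** No clause in $\operatorname{gnd}(N)$ is ever false in a proper prefix of the trail.
- **(F3)** When the trail ends with a decision, no clause in $\operatorname{gnd}(N)$ is false in it.

**Definition 3 (Trail Induced Ordering).** For $\Gamma=L_1\dots L_n$, let $\prec_\Gamma$ be any well-founded strict total ordering on ground literals with
$$L_1\prec_\Gamma\operatorname{comp}(L_1)\prec_\Gamma\dots\prec_\Gamma L_n\prec_\Gamma\operatorname{comp}(L_n)$$
in which all undefined literals are larger than these.

To treat the backtracking rules together, we separate the removal of literals from their addition.

**Definition 4 (Moves).** We read a backtracking step as a *cut*, which learns the clause, closes the conflict and replaces $\Gamma$ by $\Delta$. For BacktrackClassic and BacktrackCB, the cut is followed by a *push* of $L$. Applications of Decide, Propagate and $\mathcal T$-Propagate are also pushes, and a Restart that removes a literal is also a cut. Pushes, cuts and all remaining rule applications are called *moves*.

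Only pushes and cuts change the literals on the trail. We first record three facts that hold under every strategy.

**Lemma 5 (Basic Properties).** *In every run, the following hold.*

1. *Each trail literal is undefined in the part of the trail to its left, and its predecessors occur in that part.*
2. *If a conflict $D\cdot\tau$ is open, then $D\tau$ is false in $\Gamma$.*
3. *If a cut learns $E$, then $E$ is not false in $\Delta$, and the cut removes the rightmost literal $K$ of $\Gamma$ unless $\operatorname{comp}(K)\in E$.*

*Proof.* (1) The premises of the rules ensure this when a literal is pushed or explained. A cut preserves it if the predecessors of kept literals are kept, which is clear for the literals of a prefix. In BacktrackCB, let $P$ be a predecessor of a literal in $\Gamma_3$. A member of $X$ depends on $P$. Hence $P\neq H$, and $P$ lies in $\Gamma_1$ or in $\Gamma_3$.

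(2) This holds when the conflict is opened, and the trail literals are fixed until it is closed. Factorize does not change $D\tau$. Resolve adds to it only complements of predecessors, and these are false by (1).

(3) The first claim is immediate from the premises. If $K$ is kept, then it lies in $\Gamma_3$, so the complement of a literal of $E$ depends on $K$. By (1), only $K$ itself depends on $K$. ∎

We call a ground clause *violated* if it belongs to $\operatorname{clauses}(G)$ and is false in $\Gamma$. The next lemma is the core of the proof.

**Lemma 6 (Frozen Trail).** *In a run that satisfies (R1) and (R3), consider a move by which a clause $C$ becomes violated. This move is a push or an application of Instantiate, and it leaves a trail whose rightmost literal $K$ satisfies $\operatorname{comp}(K)\in C$. As long as $C$ remains violated, the literals on the trail stay the same, and a backtracking step begun during this time learns a clause without $\operatorname{comp}(K)$.*

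*Proof.* The move must enlarge the trail or $G$. It is not a cut, because a clause added by a cut is not false after it [Lemma 5.3]. So it is a push of a literal $K$ before which $C$ was not false, or it is Instantiate, whose premise says that $C$ is not false without the rightmost literal $K$. Either way $\operatorname{comp}(K)\in C$, and no conflict is open.

While $C$ is violated, (R1) excludes Decide, Propagate, $\mathcal T$-Propagate and $\mathcal T$-Conflict. Thus only Conflict can open a conflict, and the first move to change the trail literals, if there is one, is a cut. If it is a Restart, it removes $K$. Otherwise it learns a clause without $\operatorname{comp}(K)$ by (R3), and so it removes $K$ as well [Lemma 5.3]. After this cut, $C$ is no longer false. ∎

We can now prove [4, Theorem 11], without using (R2).

**Theorem 7 (Non-Redundant Learning).** *Consider a run that satisfies (R1) and (R3), for instance a reasonable run. If a backtracking rule is applied to $(\Theta;\Gamma;N;G;k;D\cdot\tau)$, then $E=D\tau$ is non-redundant with respect to $\operatorname{clauses}(G)$ and $\prec_\Gamma$.*

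*Proof.* Let $M=\operatorname{clauses}(G)$. The trail contains a decision, so it has a rightmost literal $K$. No clause is violated in the start state. Applying Lemma 6 to the last move by which a clause became violated therefore gives:

$$\text{if } C\in M \text{ is false in }\Gamma,\text{ then }\operatorname{comp}(K)\in C\setminus E. \tag{$*$}$$

The clause $E$ is false in $\Gamma$ [Lemma 5.2], so its literals are defined, and $\operatorname{comp}(K)$ is the largest defined literal. Hence every false clause in $M$ is larger than $E$ by $(*)$, and so is every clause with an undefined literal. All clauses in $M^{\preceq_\Gamma E}$ are therefore true in $\Gamma$. By Lemma 5.1, some algebra satisfies $\Gamma$. It satisfies $M^{\preceq_\Gamma E}$ but not $E$. ∎

Neither of the two requirements can be omitted.

**Example 8.** Let $N'=\{\neg P(x)\lor Q(x),\ \neg P(y)\lor\neg Q(y),\ S\}$, and instantiate all three clauses, using $a$ for the variables. Decide $P(a)$ and propagate $Q(a)$, so that $C=\neg P(a)\lor\neg Q(a)$ becomes violated. A reasonable run can continue with Conflict, Resolve and BacktrackClassic, adding $\neg P(x)$ to $N$. Without (R3), Conflict followed by BacktrackFOL with $\Delta=\varepsilon$ would learn $C$ again. Without (R1), we could first propagate $S$. The same two steps would then learn $C$ again while respecting (R3).

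The guarantee for $N$ [4, Theorem 18] follows by checking $(*)$ for a larger set.

**Theorem 9.** *If a backtracking rule is applied to $(\Theta;\Gamma;N;G;k;D\cdot\tau)$ in a first-order aware run, then $D$ is non-redundant with respect to $N$ and $\prec_\Gamma$.*

*Proof.* Let $\Gamma=\Gamma_1K$, and let $C\in\operatorname{gnd}(N)$ be false in $\Gamma$. By (F2), $C$ is not false in $\Gamma_1$, so $\operatorname{comp}(K)\in C$. By (F3), $K$ is not a decision. The trail literals, $N$ and $G$ have not changed since the conflict was opened, so at that point Conflict or Instantiate was applicable with $C$. By (R1) and (F1), the conflict was opened by Conflict, and (R3) gives $\operatorname{comp}(K)\notin D\tau$. Thus $(*)$ holds for $M=\operatorname{gnd}(N)$. The last paragraph of the proof of Theorem 7 now shows that the instance $D\tau$ of $D$ is non-redundant with respect to $\operatorname{gnd}(N)$. ∎

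## 4 Further Properties of the Calculus

In [4], the prefix invariant also serves to exclude stuck states, and through this to prove completeness. We show that Lemma 6 suffices here too. The results of this section are those of [4, Theorems 6, 14 and 15, Corollary 16]. They need some bookkeeping that Section 3 did not.

**Lemma 10.** *In every run, the following hold.*

1. *The atoms of $\Gamma$ and of $\operatorname{clauses}(G)$ belong to $\Theta$.*
2. *If $C\cdot\sigma\in G$, then $C\in N$. If $C\cdot\sigma$ annotates a trail literal, then $C\cdot\sigma\in G$ or $\models_{\mathcal T}C$.*
3. *If $\Gamma=\Gamma_1L^{\mathcal T}\Gamma_2$, then $\Gamma_1\models_{\mathcal T}L$.*

*Proof.* Each rule that adds a literal, annotation or closure ensures these properties for it. For the atoms of a learned clause, this uses that they occur on the trail [Lemma 5.2]. The premises of the three deletion rules protect (1) and (2). Since $\Gamma_3$ contains no theory propagation, a cut that keeps $L^{\mathcal T}$ keeps everything to its left, which preserves (3). ∎

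**Theorem 11 (Soundness).** *If a run on $N'$ reaches the conflict clause $\bot$, then $N'$ is $\mathcal T$-unsatisfiable.*

*Proof.* By Lemma 10.2, a conflict clause $D$ is derived by resolution and factoring from clauses that are in $N$ or $\mathcal T$-valid. Hence $N\models_{\mathcal T}D$. Every change to $N$ therefore preserves $\mathcal T$-satisfiability, and in the last state $N\models_{\mathcal T}\bot$. ∎

**Theorem 12 (Termination).** *Let $N'$ be finite. A run on $N'$ that satisfies (R1) and (R3) and applies Instantiate, InstanceDel, Restart, $\mathcal T$-Learn and $\mathcal T$-Atom only finitely often is finite. The same holds for infinite $N'$ if ClauseDel is not used.*

*Proof.* Suppose the run is infinite. After the last use of the five rules, the finite set $\Theta$ does not grow and $\operatorname{clauses}(G)$ does not shrink. By Theorem 7 and Lemma 10.1, each backtracking step adds a new clause over $\Theta$, so backtracking eventually stops.

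From then on, $N$ and $\Theta$ only shrink, the trail only gains undefined literals over $\Theta$, each literal is explained at most once, and at most one conflict is opened. So eventually only Resolve and Factorize are applied, on a fixed trail. Consider the multiset of the trail positions of $\operatorname{comp}(L\tau)$ for $L\in D$. Factorize deletes elements. Resolve replaces one element by smaller ones [Lemma 5.1] and may delete others. This contradicts the well-foundedness of the multiset ordering. ∎

**Theorem 13 (No Stuck States).** *Let B be any one of the backtracking rules. In every state of a reasonable run, one of the following holds.*

1. *$D=\bot$.*
2. *No conflict is open, $\Gamma$ is $\mathcal T$-satisfiable, and all clauses in $\operatorname{clauses}(G)$ are true in $\Gamma$.*
3. *The run can be continued reasonably by Decide, Propagate, Conflict, $\mathcal T$-Conflict, Explain, Resolve or B.*

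*Proof.* Suppose no conflict is open. If a clause is violated, Conflict applies, so assume none is. If some clause in $\operatorname{clauses}(G)$ is not true, it has an undefined literal $L$, whose atom is in $\Theta$. We may decide $L$ unless this makes a clause violated, in which case that clause propagates $\operatorname{comp}(L)$. If all clauses are true, then either (2) holds or $\mathcal T$-Conflict applies with $\neg\Gamma$.

Now suppose a conflict with $E=D\tau\neq\bot$ is open. The complements of the literals of $E$ are on the trail. If one is a propagation, Resolve applies. If one is a theory propagation, say $\Gamma=\Gamma_1L^{\mathcal T}\Gamma_2$, then Explain applies with $\neg\Gamma_1\lor L$ [Lemma 10.3]. Otherwise all of them are decisions. Write $\Gamma=\Gamma_1H\Gamma_2$, where $H$ is the rightmost of them. Then BacktrackClassic and BacktrackCB apply with $\Delta=\Gamma_1$, and BacktrackFOL applies with $\Delta=\varepsilon$.

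It remains to check (R3). If Conflict opened the conflict, then some clause is violated. By Lemma 6, the trail literals have not changed since the push or instantiation that made it so. By (R2) or the premise of Instantiate, the rightmost literal is not a decision. Its complement is therefore not in $E$. ∎

**Corollary 14 (Completeness).** *If some finite $S\subseteq\operatorname{gnd}(N')$ is $\mathcal T$-unsatisfiable, then a reasonable run on $N'$ derives $\bot$.*

*Proof.* Instantiate all of $S$ on the empty trail, which is possible because $\bot\notin N'$. Then continue reasonably with the rules in Theorem 13.3 for as long as possible. The run ends by Theorem 12. Since $S\subseteq\operatorname{clauses}(G)$ excludes the second alternative of Theorem 13, it ends with $D=\bot$. ∎

Deriving termination from non-redundancy is also the approach taken for SCL [6, 5] and in [4]. It is not available for every backtracking scheme. Other forms of chronological backtracking can learn redundant clauses [4, Appendix A], and graph backtracking needs a separate safeguard for termination [8]. Our results make no claim about those schemes.

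## 5 Conclusion

Non-redundant learning in reasonable ICLF runs follows from what happens to one instance between becoming false and the next cut. The proof needs no invariant on trail prefixes, no reasoning about decision levels, and no restriction against decisions that cause conflicts.

The backtracking rules enter Lemma 6 only through the properties in Lemma 5. Checking these properties for further backtracking rules, and formalizing the argument in a proof assistant, are natural next steps.
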